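# Optimal decision rules for adjustable robust optimization with positive-valued parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Li, Yamanaka, Fukuda and Yamashita recently built an uncertainty set for positive parameters from the function $t-\ln t-1$, and studied decisions that are fixed in advance. We ask how many basis functions a decision rule needs on this set when decisions may react to the parameters. For multistage linear problems with $m$ uncertain demands and the $\ell_1$ version of the set, one linear program gives a rule with $m+1$ basis functions that is within a factor $e/(e-1)$ of the optimum, at every uncertainty level. Improving this constant is NP-hard. It also requires exponentially many basis functions, however they are chosen. For every $\ell_p$ norm and every fixed level, we find the exact asymptotic loss of the best space of dimension $O(m^d)$ in two-stage problems, both for demands and for supplies. For demands and $p>1$, we also determine the loss up to constants for all $m$, $d$ and all levels. The same argument shows that no polynomial number of basis functions improves the known $O(m^{1/4})$ guarantee for the Euclidean ball.

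**Keywords:** Adjustable robust optimization, positive-valued parameters, decision rules, approximation threshold.

**Mathematics subject classification:** 90C17, 90C47, 90C60

## 1 Introduction

Robust optimization protects a decision against all parameter values in an uncertainty set. Many parameters, such as demands and supplies, are positive by nature. For them, Tanaka et al. [15] proposed a set that bounds a norm of the deviations $g(z_i)$, where $g(t)=t-\ln t-1$ and $z_i$ is the ratio of a parameter to its nominal value. They derived a tractable robust counterpart and applied it to the daily operation of a photovoltaic–battery system. Their schedule is fixed in advance, although an operator sees the irradiance as the day passes.

Decisions that react to observations are the subject of adjustable robust optimization [5]. One usually restricts them to a linear space of functions, for instance affine [5], polynomial [7] or lifted piecewise affine functions [12, 16]. For two-stage covering problems with $m$ uncertain parameters, affine rules lose a factor $O(\sqrt m)$, and the exponent is tight [6]. With budgeted uncertainty and nonnegative recourse they lose a logarithmic factor [9], which essentially matches a hardness result of [10]. Ben-Tal, El Housni and Goyal [4] constructed piecewise affine rules by dominating the uncertainty set with a simplex. Thomä, Walther and Schiffer [17] extended this to multistage problems. These rules lose $O(m^{(p-1)/p^2})$ on the nonnegative part of the $\ell_p$ ball.

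However, these guarantees grow with the problem size. Moreover, the lower bounds that we know concern particular families, such as affine [6] or piecewise constant rules [8], and leave open whether better basis functions exist. We therefore ask the following question: *on the set of [15], how close to the adjustable optimum can one come with a given number of basis functions?*

We obtain four answers, in which $\tau$ denotes the uncertainty level.

1. For demands and the $\ell_1$ norm, rules that are affine in $g(z_1),\dots,g(z_m)$ lose at most $e/(e-1)\approx1.58$, for every $m$, $\tau$ and number of stages (Theorem 3.2). A smaller constant needs exponentially many basis functions (Theorem 4.6) and is NP-hard to achieve (Theorem 4.9).
2. For fixed $\tau$ and large $m$, the best two-stage loss is a step function of the dimension of the space, and we identify every step (Theorem 4.3). An explicit space of dimension $m+1$ is optimal among all spaces of dimension $o(m^2)$. Rules affine in $z$ are no better than constant ones (Proposition 4.5).
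3. For demands and $1<p<\infty$, the best loss with $\binom{m+d}{d}$ functions is of order $\max\{1,\min\{m,\tau^p\}/d\}^{(p-1)/p^2}$ (Theorems 3.4 and 4.7). The proof also shows that the guarantee of [4, 17] for $\ell_p$ balls has optimal order among all spaces of polynomial dimension (Corollary 4.8).
4. For supplies, the loss of the best space of dimension $O(m^d)$ grows like $\exp(\tau(d+1)^{-1/p})$ (Corollary 4.4). For supplies, and for demands with $p>1$, every constant factor is NP-hard (Theorem 4.9).

The upper bounds build on the domination idea of [4, 17]. To our knowledge, the threshold $e/(e-1)$ and the lower bounds for arbitrary basis functions are new.

Section 2 states the problems. Section 3 constructs the rules, and Section 4 proves their optimality. Section 5 returns to the photovoltaic–battery system, and Section 6 concludes.

## 2 Preliminaries

In this section, we recall the uncertainty set and define the loss of a space of decision rules.

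### 2.1 Notation and the uncertainty set

Let $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$ and $w(S)=\sum_{i\in S}w_i$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1_i$ for the $i$th unit vector. The letter $e$ is Euler's number. Functions and inequalities act on vectors componentwise.

The set of [15] consists of the vectors $\operatorname{diag}(a^0)z$ such that $g(z)\le y$ and $\|Ay\|\le\tau$ for some $y$. The nominal value $a^0$ can be absorbed in the problem data, so we work with $z$. Unless stated otherwise, $A$ is the identity and
$$\Omega=\{z\in\mathbb R^m_{++}\mid \|g(z)\|_p\le\tau\},\qquad 1\le p<\infty,\quad \tau>0 .$$
Moving coordinates toward $1$ keeps a point in $\Omega$.

Let $g_-$ and $g_+$ be the restrictions of $g$ to $(0,1]$ and $[1,\infty)$, and put $r_k^\pm=g_\pm^{-1}(\tau k^{-1/p})$. Since $g^p$ is convex, Jensen's inequality gives
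$$k r_k^-\le z(S)\le k r_k^+\qquad (z\in\Omega,\ |S|=k). \tag{2.1}$$
The bounds are attained at $z=\mathbf 1+(r_k^\pm-1)\mathbf 1_S$.

**Lemma 2.1.** *For $t>0$ and $y\ge0$, the following hold:*

- (a) $t\le\frac{e}{e-1}(1+g(t))$ *and* $g(1+y)\le y$;
- (b) $1-\sqrt{2g(t)}\le t\le 1+g(t)+\sqrt{2g(t)}\le 2+2g(t)$;
- (c) $e^{-1-y}\le g_-^{-1}(y)\le e^{-y}$.

*Proof.* Part (a) follows from $\ln t\le t/e$ and $\ln(1+y)\ge0$. For $t\le1$, we have $g(t)\ge(1-t)^2/2$, since $g''\ge1$ there. For $t\ge1$, we have $g(t)\ge(\ln t)^2/2$ and $t=1+g(t)+\ln t$. This gives (b). Finally, $t=g_-^{-1}(y)\in(0,1]$ satisfies $t=e^{t-1-y}$, which gives (c). ∎

### 2.2 Adjustable problems and decision rules

A *rule* is a map $x:\Omega\to\mathbb R^n$ whose component $x_j$ depends only on the coordinates in a prescribed set $I_j\subseteq[m]$. This covers any number of stages. The problem is *two-stage* if each $I_j$ is $\emptyset$ or $[m]$. We consider uncertain demands,
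$$\inf_{x(\cdot)}\ \sup_{z\in\Omega}c^\top x(z)\quad\text{s.t.}\quad Bx(z)\ge b+Dz\quad\forall z\in\Omega, \tag{P$^+$}$$
and uncertain supplies,
$$\sup_{x(\cdot)}\ \inf_{z\in\Omega}c^\top x(z)\quad\text{s.t.}\quad Bx(z)\le b+Dz\quad\forall z\in\Omega. \tag{P$^-$}$$

**Assumption 2.1.** We have $b\ge0$ and $D\ge0$, and the optimal value OPT lies in $(0,\infty)$.

The data $B$ and $c$ are arbitrary, so sign constraints and balance equations are allowed. Problem (P$^+$) is the model of [17].

**Definition 2.2.** The *loss* of a feasible rule is its value divided by OPT in (P$^+$). In (P$^-$) it is the reciprocal of this ratio, or $\infty$ if the value is not positive. For a linear space $F$ of functions on $\Omega$, an *$F$-rule* is a rule with all components in $F$. We let $R^\pm(F)$ be the supremum, over instances of (P$^\pm$), of the infimum of the losses of feasible $F$-rules. Restricting to two-stage instances gives $R^\pm_{\rm two}(F)\le R^\pm(F)$.

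No regularity is required of the functions in $F$. For example, affine rules on the $K$ cells of any partition lie in a space of dimension at most $K(m+1)$.

## 3 Decision rules for the positive-valued model

In this section, we construct three families of rules from one lemma.

### 3.1 Rules generated by random scenarios

Let $V\subset\Omega$ be finite. A *lottery* assigns to each $z\in\Omega$ a random point $\xi\in V$, with probabilities $\lambda_v(z)=\mathbb P(\xi=v)$. It is *local* if, for every $I\subseteq[m]$, the law of $\xi_I$ depends only on $z_I$.

**Lemma 3.1.** *Let $\kappa\ge1$, and let $F$ contain the functions $\lambda_v$ of a local lottery. If $z\le\kappa\,\mathbb E\xi$ on $\Omega$, then $R^+(F)\le\kappa$. If $\mathbb E\xi\le\kappa z$ on $\Omega$, then $R^-(F)\le\kappa$. Without locality, the same bounds hold for $R^\pm_{\rm two}(F)$. In each case, the rule comes from a linear program with $|V|$ copies of the variables.*

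*Proof.* For (P$^+$), minimize $\max_{v\in V}c^\top x^v$ subject to $Bx^v\ge b+Dv$ and to $x_j^v=x_j^{v'}$ whenever $v_{I_j}=v'_{I_j}$. Every feasible rule restricts to a feasible solution, so the value is at most OPT. Given a feasible solution, put
$$x(z)=\kappa\sum_{v\in V}\lambda_v(z)\,x^v .$$
Since $x_j^\xi$ is a function of $\xi_{I_j}$, locality shows that $x$ is a rule. This is automatic when $I_j$ is $\emptyset$ or $[m]$. Moreover,
$$Bx(z)\ge\kappa b+\kappa D\,\mathbb E\xi\ge b+Dz,\qquad c^\top x(z)\le\kappa\max_vc^\top x^v .$$
Thus the linear program is bounded, and an optimal solution gives loss at most $\kappa$. For (P$^-$), maximize $\min_vc^\top x^v$ under the reversed inequalities, and use the factor $1/\kappa$ instead of $\kappa$. ∎

### 3.2 Three families of rules

The first family is affine in the deviations that define the set.

**Theorem 3.2.** *Let $\Omega=\{z\mid\sum_iA_{ii}\,g(z_i)\le\tau\}$, where $A$ is any positive diagonal matrix. Then*
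$$R^+\big(\operatorname{span}\{1,g(z_1),\dots,g(z_m)\}\big)\le\frac e{e-1},$$
*and such a rule can be computed in polynomial time.*

*Proof.* Let $\xi=\mathbf 1+(\tau/A_{ii})\mathbf 1_i$ with probability $A_{ii}g(z_i)/\tau$, and let $\xi=\mathbf 1$ with the remaining probability. This lottery is local, and $\mathbb E\xi=\mathbf 1+g(z)$. By Lemma 2.1(a), its $m+1$ points lie in $\Omega$ and $z\le\frac e{e-1}\mathbb E\xi$. Now apply Lemma 3.1. ∎

**Remark 3.1.** The $\ell_1$ set behaves well because its large worst cases concentrate on few coordinates. For example, the maximizer of $2z_1+z_2$ satisfies $1-1/z_1=2(1-1/z_2)$, so $z_2<2$ for every $\tau$. In particular, the divergence of all relevant coordinates stated in [15, Theorem 4.4] does not hold for this norm.

The second family has one breakpoint per coordinate. Define
$$\rho^+=\sup_{k\ge1}\frac{k\,r_k^+}{k-1+r_1^+},\qquad \rho^-=\sup_{k\ge1}\frac{k-1+r_1^-}{k\,r_k^-}. \tag{3.1}$$
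Both numbers are finite, at least $1$, and independent of $m$.

**Theorem 3.3.** *The spaces*
$$H^+=\operatorname{span}\{1,(z_i-\rho^+)_+:i\in[m]\},\qquad H^-=\operatorname{span}\{1,(1/\rho^--z_i)_+:i\in[m]\}$$
*satisfy $R^\pm(H^\pm)\le\rho^\pm$.*

*Proof.* Let $\xi=\mathbf 1+(r_1^\pm-1)\mathbf 1_i$ with probability $\lambda_i^\pm$, and let $\xi=\mathbf 1$ otherwise, where
$$\lambda_i^+=\frac{(z_i/\rho^+-1)_+}{r_1^+-1},\qquad\lambda_i^-=\frac{(1-\rho^-z_i)_+}{1-r_1^-}.$$
Suppose that exactly $k\ge1$ of these numbers are positive. By (2.1) and (3.1), their numerators sum to at most $kr_k^+/\rho^+-k\le r_1^+-1$ in the first case, and to at most $k-\rho^-kr_k^-\le1-r_1^-$ in the second. Hence both lotteries are well defined, and they are local. They give $\mathbb E\xi_i=\max\{1,z_i/\rho^+\}$ and $\mathbb E\xi_i=\min\{1,\rho^-z_i\}$, respectively, so Lemma 3.1 applies. ∎

The third family is polynomial in the numbers $g(z_i)^p$. For $1<p<\infty$ and an integer $d\ge1$, put
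$$\alpha=\frac{p-1}{p^2}\le\frac14,\qquad M=\min\{m,\tau^p\},\qquad\Lambda=\max\{1,M/d\}^{\alpha}.$$

**Theorem 3.4.** *Let $F$ be the space of polynomials of degree at most $d$ in $g(z_1)^p,\dots,g(z_m)^p$. Then $\dim F\le\binom{m+d}d$ and $R^+(F)\le7\Lambda$.*

*Proof.* Make $d$ independent draws, each equal to $i\in[m]$ with probability $\lambda_i=(g(z_i)/\tau)^p$ and blank otherwise. Let $n_i$ count the draws equal to $i$, and put
$$\xi_i=1+\frac\tau2\Big(m^{-1/p}+(n_i/d)^{1/p}\Big).$$
Since $\|\xi-\mathbf 1\|_p\le\tau$, Lemma 2.1(a) gives $\xi\in\Omega$. The lottery is local, and its probabilities belong to $F$.

Fix $i$, let $\mu=d\lambda_i$, and let $n'$ be binomial with parameters $d-1$ and $\lambda_i$. By Jensen's inequality,
$$\mathbb E\,n_i^{1/p}=\mu\,\mathbb E(1+n')^{1/p-1}\ge\mu(1+\mu)^{1/p-1}\ge\tfrac12\min\{\mu,\mu^{1/p}\}.$$
Since $\tau M^{-1/p}=\max\{1,\tau m^{-1/p}\}$, it follows that
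$$4\,\mathbb E\xi_i\ge1+\tau M^{-1/p}+\tau d^{-1/p}\min\{\mu,\mu^{1/p}\}.$$
On the other hand,
$$g(z_i)=\tau d^{-1/p}\mu^{1/p}=(M/d)^\alpha\,(\tau d^{-1/p}\mu)^{1/p}\,(\tau M^{-1/p})^{1-1/p}.$$
Using the first expression if $\mu\ge1$ and the second if $\mu<1$, we obtain $1+g(z_i)\le4\Lambda\,\mathbb E\xi_i$. Lemma 2.1(a) then gives $z\le7\Lambda\,\mathbb E\xi$. ∎

## 4 Optimality of the rules

In this section, we prove lower bounds that depend on a space only through its dimension. We then turn to computational hardness.

### 4.1 A lower bound for arbitrary basis functions

The following lemma uses the maximal-determinant basis of Auerbach's lemma, called a barycentric spanner in [2]. It is a form of the known fact that the rank of a channel limits the information it carries [11, 14].

**Lemma 4.1.** *Let $x_v$, $v\in V$, be finitely many nonnegative functions on a finite set $Z$. Suppose that they lie in a space of dimension at most $N$ and that $\sum_vx_v\le K$ on $Z$. Then $\sum_v\max_Zx_v\le NK$.*

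*Proof.* We may assume that the dimension is $N$. Let $\phi:Z\to\mathbb R^N$ list a basis, and choose $z^1,\dots,z^N$ maximizing $|\det(\phi(z^1),\dots,\phi(z^N))|$. The maximum is positive. By Cramer's rule, each $\phi(z)$ is a combination of the $\phi(z^j)$ with coefficients in $[-1,1]$. Hence $x_v(z)\le\sum_jx_v(z^j)$ for all $z$ and $v$. Summing over $v$ gives the claim. ∎

For $\eta>0$, let $V_\eta$ be the finite set of points of $\Omega$ whose coordinates are integer powers of $1+\eta$. Rounding toward $1$ maps each $z\in\Omega$ to some $v\in V_\eta$ with $z/(1+\eta)\le v\le(1+\eta)z$. We use two instances, with one fully adjustable variable $x_v\ge0$ for each $v\in V_\eta$:
$$\min\ \sum_vx_v\quad\text{s.t.}\quad\sum_vx_v\,v\ge z, \tag{U$^+$}$$
$$\max\ \sum_vx_v\quad\text{s.t.}\quad\sum_vx_v\,v\le z,\quad\sum_vx_v\le1. \tag{U$^-$}$$
By rounding, OPT $\le1+\eta$ in (U$^+$) and OPT $\ge1/(1+\eta)$ in (U$^-$).

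**Proposition 4.2.** *Let $(w,z)$ be a random element of $\mathbb R^m_+\times\Omega$ with finitely many values, such that $w^\top z$ equals a constant $h>0$. For $\beta>0$, put*
$$\Delta^+=\sup_{v\in\Omega}\mathbb E(w^\top v-\beta)_+,\qquad\Delta^-=\sup_{v\in\Omega}\mathbb E(\beta-w^\top v)_+ .$$
*Then every space $F$ of dimension at most $N$ satisfies*
$$R^+_{\rm two}(F)\ge\frac h{\beta+N\Delta^+},\qquad R^-_{\rm two}(F)\ge\frac\beta{h+N\Delta^-}.$$

*Proof.* Let $Z$ be the set of values of $z$. A feasible $F$-rule for (U$^+$) with finite value $\theta$ satisfies
$$h\le\sum_vx_v(z)\,w^\top v\le\theta\beta+\sum_v\big(\max_Zx_v\big)(w^\top v-\beta)_+ .$$
Taking expectations and using Lemma 4.1 with $K=\theta$, we get $h\le\theta(\beta+N\Delta^+)$. Likewise, a feasible $F$-rule for (U$^-$) with value $\theta$ satisfies
$$h\ge\sum_vx_v(z)\,w^\top v\ge\theta\beta-\sum_v\big(\max_Zx_v\big)(\beta-w^\top v)_+ .$$
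Lemma 4.1 with $K=1$ gives $\theta\beta\le h+N\Delta^-$. It remains to let $\eta\downarrow0$. ∎

The instances do not depend on $F$. Thus the bounds persist even if the basis functions are designed after seeing the instance. For fixed $\tau$ and $\eta$, the instances have polynomially many variables.

### 4.2 The case of a fixed uncertainty level

Fix $p$ and $\tau$. Call a point *$d$-sparse* if at most $d$ of its coordinates differ from $1$. For $w\in\mathbb R^k_+\setminus\{0\}$, let $h^+(w)$ and $h^-(w)$ be the maximum and minimum of $w^\top z$ over the $k$-dimensional set $\Omega$. Let $h_d^\pm(w)$ be the same extrema over its $d$-sparse points. Define
$$\rho_d^+=\sup_{k,w}\frac{h^+(w)}{h_d^+(w)},\qquad\rho_d^-=\sup_{k,w}\frac{h_d^-(w)}{h^-(w)} .$$
Clearly $\rho_0^+=r_1^+$ and $\rho_0^-=1/r_1^-$. Also $\rho_1^\pm=\rho^\pm$. Indeed, the lotteries of Theorem 3.3 use only $1$-sparse points, which gives $\rho_1^\pm\le\rho^\pm$, and $w=\mathbf 1$ gives the converse.

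**Theorem 4.3.** *Let $d\ge0$ be an integer and let $m\to\infty$.*

- (a) *If $\dim F_m=o(m^{d+1})$, then $\liminf R^\pm_{\rm two}(F_m)\ge\rho_d^\pm$.*
- (b) *For every $\eta>0$, there are spaces $F_m$ of dimension $O(m^d)$ with $R^\pm_{\rm two}(F_m)\le(1+\eta)\rho_d^\pm$.*

*Proof.* (a) Fix $\bar w\in\mathbb R^k_+$ with $\|\bar w\|_1=1$, and a point $\bar z$ attaining $h^\pm(\bar w)$. Place $(\bar w,\bar z)$ on $k$ coordinates by a uniformly random injection $[k]\to[m]$, and set $(w_i,z_i)=(0,1)$ elsewhere. Then $w^\top z=h^\pm(\bar w)$.

Let $0<\varepsilon<r_1^-$ and $v\in\Omega$. The set $J=\{i\mid|v_i-1|>\varepsilon\}$ has at most $C$ elements, where $C$ depends only on $\varepsilon$, $\tau$ and $p$. Suppose that at most $d$ chosen coordinates lie in $J$. Resetting the other chosen coordinates to $1$ shows that
$$h_d^-(\bar w)-\varepsilon\le w^\top v\le h_d^+(\bar w)+\varepsilon .$$
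The opposite event has probability at most $\binom k{d+1}(C/m)^{d+1}$, and $0\le w^\top v\le r_1^+$ always holds. Hence $\beta=h_d^\pm(\bar w)\pm\varepsilon$ gives $\Delta^\pm=O(m^{-d-1})$. Apply Proposition 4.2, let $\varepsilon\downarrow0$, and take the supremum over $\bar w$.

(b) Fix $z\in\Omega$. For every nonzero $w\ge0$, we have $w^\top z\le\rho_d^+h_d^+(w)$ and $h_d^-(w)\le\rho_d^-w^\top z$. By separation, there is a convex combination $\zeta^\pm$ of $d$-sparse points of $\Omega$ with $z\le\rho_d^+\zeta^+$ and $\zeta^-\le\rho_d^-z$. Round those points into $V_\eta$. This gives lotteries on the $O(m^d)$ $d$-sparse points of $V_\eta$, to which Lemma 3.1 applies with $\kappa=(1+\eta)\rho_d^\pm$. ∎

For $d=1$, Theorems 3.3 and 4.3 show that $R^\pm(H^\pm)\to\rho^\pm$ and that no space of dimension $o(m^2)$ has a smaller limit. This holds for multistage problems as well.

**Corollary 4.4.** *For supplies,*
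$$\frac{\exp\big(\tau(d+1)^{-1/p}\big)}{d+1}\le\rho_d^-\le\exp\big(1+\tau(d+1)^{-1/p}\big).$$

*Proof.* The vector $w=\mathbf 1\in\mathbb R^{d+1}$ has $h_d^-(w)\ge1$ and $h^-(w)=(d+1)r_{d+1}^-$. Conversely, a point $z\in\Omega$ has at most $d$ coordinates below $r_{d+1}^-$. Resetting all the others to $1$ gives a $d$-sparse $v\in\Omega$ with $r_{d+1}^-v\le z$. Thus $1/((d+1)r_{d+1}^-)\le\rho_d^-\le1/r_{d+1}^-$, and Lemma 2.1(c) completes the proof. ∎

The affine functions also form a space of dimension $m+1$, but they remain on the step $d=0$.

**Proposition 4.5.** *Let $F_m$ consist of the affine functions of $z$. Then $R^\pm(F_m)\to\rho_0^\pm$.*

*Proof.* The constant lottery $\xi=\mathbf 1$ gives the upper bound. For the lower bound, let $x_v(z)=x_v(\mathbf 1)+q_v^\top(z-\mathbf 1)$ be feasible for (U$^\pm$), and put $K=\sum_vx_v(\mathbf 1)$. The set $\Omega$ contains the cube $\mathbf 1+[-\delta,\delta]^m$, where
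$$\delta=\min\{r_m^+-1,\,1-r_m^-\}\sim\sqrt{2\tau}\,m^{-1/(2p)} .$$
Hence $x_v\ge0$ implies $\delta\|q_v\|_1\le x_v(\mathbf 1)$. With $z^i=\mathbf 1+(r_1^\pm-1)\mathbf 1_i$, we have
$$\frac1m\sum_{i,v}x_v(z^i)\,v_i=\sum_vx_v(\mathbf 1)\frac{v([m])}m+\frac{r_1^\pm-1}m\sum_{i,v}q_{v,i}\,v_i=K(1+o(1)).$$
Here we used (2.1), $r_m^\pm\to1$ and $m\delta\to\infty$. The error is uniform in the rule and in $\eta$.

In (U$^+$), the left side is at least $r_1^+$ and the value of the rule is at least $K$. In (U$^-$), the left side is at most $r_1^-$ and the value is at most $K$. Letting $\eta\downarrow0$ gives the claim. ∎

### 4.3 The case of large uncertainty levels

In the next two proofs, $S$ is a uniformly random $k$-subset of $[m]$. We apply Proposition 4.2 with
$$w=\mathbf 1_S,\qquad z=\mathbf 1+(r_k^+-1)\mathbf 1_S,\qquad h=kr_k^+ .$$

**Theorem 4.6.** *Let $p=1$ and $\varepsilon>0$. There is $\delta>0$ such that, for all large $m$, with $k=\lfloor\delta m\rfloor$ and $\tau=(e-2)k$, every space $F$ of dimension at most $2^k$ satisfies*
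$$R^+_{\rm two}(F)\ge\frac e{e-1}-\varepsilon .$$

*Proof.* Since $g(e)=e-2$, we have $h=ek$. Fix $\sigma\in(0,1)$ and $v\in\Omega$. The set $J=\{i\mid2g(v_i)>\sigma^2\}$ has at most $2k/\sigma^2$ elements. By Lemma 2.1(b) and the Cauchy–Schwarz inequality,
$$v(S)\le k+\tau+\sigma k+\sqrt{2\tau|S\cap J|}.$$
If $|S\cap J|\le\sigma^2k$, this is at most $\beta=(e-1+3\sigma)k$. For $\delta$ small in terms of $\sigma$, a union bound gives
$$\mathbb P(|S\cap J|>\sigma^2k)\le2^k(2\delta/\sigma^2)^{\sigma^2k}\le8^{-k}.$$
Since $v(S)\le ek$ by (2.1), we get $\Delta^+\le ek\,8^{-k}$. Hence $R^+_{\rm two}(F)\ge e/(e-1+3\sigma+e4^{-k})$. It suffices to take $\sigma$ small. ∎

Thus $m+1$ functions achieve $e/(e-1)$, while $2^{\Omega(m)}$ functions are needed for any smaller constant. Next, we match Theorem 3.4.

**Theorem 4.7.** *Let $1<p<\infty$. For all $m,d\ge1$ and $\tau>0$, every space $F$ of dimension at most $N=\binom{m+d}d$ satisfies $R^+_{\rm two}(F)\ge\alpha\Lambda/10$.*

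*Proof.* Losses are at least $1$, so we may assume that $\Lambda\ge e$. Then $m/d\ge M/d\ge e^{1/\alpha}\ge e^4$. Put
$$s=\alpha\ln(m/d)\ge1,\qquad\nu=\tau d^{-1/p},\qquad k=\lceil d(M/d)^{1/p}\rceil\le m .$$
We have $N\le(2em/d)^d\le e^{2sd/\alpha}$ and $e^{ps}=(m/d)^{1-1/p}$. From $k\le2d(M/d)^{1/p}$, we get $k\le2d\nu$ and $k/m\le2e^{-ps}$. Lemma 2.1(a) gives $r_k^+\ge\tau k^{-1/p}$, so
$$h\ge\tau k^{1-1/p}\ge d\nu\Lambda. \tag{4.1}$$

Fix $v\in\Omega$ and write $g(v)=\nu u$, so that $\|u\|_p^p\le d$. The entries of $u$ above $1$ sum to at most $d$. Let $\bar u$ be obtained by replacing them with $0$. By Lemma 2.1(b),
$$v(S)\le2k+2\nu\big(d+\bar u(S)\big)\le2\nu\big(3d+\bar u(S)\big). \tag{4.2}$$

For $t\in[0,1]$, we have
$$e^{st}-1\le st\,e^{st}\le s\,(et+e^{ps}t^p).$$
The last step is clear if $st\le1$. Otherwise, it follows from $1\le(st)^{p-1}\le e^{(p-1)s}t^{p-1}$. Hölder's inequality gives $\|\bar u\|_1\le de^{ps}$, and hence $\sum_i(e^{s\bar u_i}-1)\le(e+1)sd\,e^{ps}$. By Maclaurin's inequality for elementary symmetric means,
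$$\mathbb E\,e^{s\bar u(S)}\le\Big(\frac1m\sum_ie^{s\bar u_i}\Big)^k\le\exp\Big(\frac km(e+1)sd\,e^{ps}\Big)\le e^{8sd}.$$

Let $K=8+2/\alpha$. Since $t_+\le e^{st}$ for all real $t$, we obtain $\mathbb E(\bar u(S)-Kd)_+\le e^{-2sd/\alpha}\le1/N$. With $\beta=2\nu(3+K)d$, inequality (4.2) gives $N\Delta^+\le2\nu$. Proposition 4.2 and (4.1) now yield
$$R^+_{\rm two}(F)\ge\frac\Lambda{2(4+K)}=\frac{\Lambda}{24+4/\alpha}\ge\frac{\alpha\Lambda}{10}.\qquad∎$$

The argument also applies to the norm balls studied in [4, 17].

**Corollary 4.8.** *Replace $\Omega$ by $\mathcal B=\{z\ge0\mid\|z\|_p\le1\}$, where $1<p<\infty$. Every space of dimension at most $\binom{m+d}d$ satisfies $R^+_{\rm two}(F)\ge\frac\alpha{10}(m/d)^\alpha$. In particular, every space of polynomial dimension loses a factor of order at least $m^{(p-1)/p^2}$.*

*Proof.* The open sets $\{z\mid z<(1+\eta)v\}$, $v\in\mathcal B$, cover the compact set $\mathcal B$. A finite subcover replaces $V_\eta$, so the first bound of Proposition 4.2 remains valid. Repeat the proof of Theorem 4.7 with $M=m$, $\nu=d^{-1/p}$, $z=k^{-1/p}\mathbf 1_S$ and $v=\nu u$. Then $h\ge d\nu\Lambda$ and $v(S)\le\nu(d+\bar u(S))$, which replace (4.1) and (4.2). The rest is unchanged. ∎

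### 4.4 Computational hardness

The instance behind Theorem 4.6 has exponentially many variables, so that theorem does not exclude a better algorithm. For this we use the following consequence of the PCP and parallel repetition theorems [1, 13].

*Label Cover.* For every $\eta\in(0,1)$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a simple bipartite graph on $U\cup U'$ in which all vertices of $U$ have the same positive degree, with a map $\pi_{uu'}:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ satisfies an edge if $\pi_{uu'}(\ell(u))=\ell(u')$. One must distinguish whether some labeling satisfies all edges (YES) or none satisfies more than a fraction $\eta$ of them (NO).

Encoding labelings by a polytope is a familiar device; see [3, 10] for related reductions.

**Theorem 4.9.** *Fix $p\in[1,\infty)$ and let $\tau$ be part of the input. Already for two-stage instances, it is NP-hard to approximate* OPT

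- (a) *within $e/(e-1)-\varepsilon$, for any $\varepsilon>0$, in (P$^+$) with $p=1$;*
- (b) *within any constant in (P$^+$) with $p>1$;*
- (c) *within any constant in (P$^-$).*

*Proof.* Let $s=|U|$, and index the parameters by $U\times\Sigma$. Let $\mathcal C$ consist of two kinds of sets:

- the sets $\{u\}\times\Sigma$ for $u\in U$;
- for each $u'\in U'$, all sets of pairs $(u,\sigma)$ with $u$ adjacent to $u'$ on which the values $\pi_{uu'}(\sigma)$ are distinct.

Each set has at most $|\Sigma|$ elements, so $\mathcal C$ has polynomial size. Let $Q$ be its element–set incidence matrix, and define
$$P=\{w\ge0\mid Q^\top w\le\mathbf 1\},\qquad P'=\{w\in P\mid\mathbf 1^\top w\ge s\}.$$
Every $w\in P$ satisfies $w\le\mathbf 1$ and $\|w\|_1\le s$. The set $P'$ contains $\mathbf 1/|\Sigma|$. With all variables fully adjustable, linear programming duality gives instances of (P$^\pm$) with
$$\mathrm{OPT}^+=\max_{z\in\Omega}\,\min\{\mathbf 1^\top x\mid Qx\ge z,\ x\ge0\}=\max_{z\in\Omega,\,w\in P}w^\top z,$$
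$$\mathrm{OPT}^-=\min_{z\in\Omega}\,\max\{sx_0-\mathbf 1^\top x\mid x_0\mathbf 1-Qx\le z,\ x_0\ge0,\ x\ge0\}=\min_{z\in\Omega,\,w\in P'}w^\top z .$$
Fix $\gamma>0$, and choose a rational $\tau$ with $\gamma\le\tau s^{-1/p}\le\gamma+\eta$.

In the YES case, the indicator of $\{(u,\ell(u))\mid u\in U\}$ belongs to $P'$. By the equality case of (2.1),
$$\mathrm{OPT}^+\ge s\,g_+^{-1}(\gamma),\qquad\mathrm{OPT}^-\le s\,g_-^{-1}(\gamma).$$

In the NO case, take $w\in P$. Let $\mu_{u'\sigma'}$ be the largest $w_{u\sigma}$ such that $u$ is adjacent to $u'$ and $\pi_{uu'}(\sigma)=\sigma'$, or $0$ if there is none. The definition of $\mathcal C$ gives $\sum_{\sigma'}\mu_{u'\sigma'}\le1$. Label the vertices independently with the probabilities $w_{u\sigma}$ and $\mu_{u'\sigma'}$, assigning any remaining probability arbitrarily. An edge $uu'$ is then satisfied with probability at least $\sum_\sigma w_{u\sigma}^2$. Averaging over the edges gives $\|w\|_2^2\le\eta s$. Together with $w\le\mathbf 1$, $\|w\|_1\le s$ and Hölder's inequality, this yields
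$$\|w\|_q^q\le s\,\eta^{\min\{1,q-1\}}\qquad(q>1).$$

Let $o(1)$ refer to $\eta\downarrow0$, uniformly in the instance. Hölder's inequality with $q=2p/(2p-1)$ gives $w^\top\sqrt{2g(z)}=o(1)s$ on $\Omega$. If $p>1$, the choice $q=p/(p-1)$ gives $w^\top g(z)=o(1)s$. If $p=1$, then $w^\top g(z)\le\tau$. By Lemma 2.1(b),
$$\mathrm{OPT}^-\ge(1-o(1))s,\qquad\mathrm{OPT}^+\le\begin{cases}(1+\gamma+o(1))s,&p=1,\\(1+o(1))s,&p>1.\end{cases}$$
For (a), take $\gamma=e-2$, so that $g_+^{-1}(\gamma)/(1+\gamma)=e/(e-1)$. For (b) and (c), take $\gamma$ large. ∎

By Theorems 3.2 and 4.9(a), the approximation threshold for the $\ell_1$ demand problem is exactly $e/(e-1)$, unless P = NP.

## 5 Application to photovoltaic–battery operation

In this section, we illustrate the bounds on the system of [15, Section 5.1].

Suppose that the decisions of each hour may depend on the irradiance observed so far, and that we maximize the savings on purchased power. Apart from balance and sign constraints, the constraints are upper bounds given by the irradiance, the demand and the battery capacity. Thus the problem has the form (P$^-$). If instead the demand is uncertain, and the panel area and battery capacity are priced first-stage decisions, then minimizing the total cost has the form (P$^+$).

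In both cases, Theorem 3.3 gives a rule from a linear program with 25 scenarios for a 24-hour horizon. Table 1 lists rounded values of the formulas for $p=1$. They are guarantees for every $m$, and they are the exact worst cases as $m\to\infty$. They are not measurements on the data of [15].

**Table 1.** Worst-case losses for $p=1$.

| $\tau$ | Demands: constant or affine | Demands: $H^+$ | Supplies: constant or affine | Supplies: $H^-$ |
|---|---|---|---|---|
| 1 | 3.15 | 1.25 | 6.31 | 1.92 |
| 3 | 5.75 | 1.35 | 53.6 | 5.67 |
| 10 | 13.6 | 1.45 | $5.99\times10^4$ | 201 |

## 6 Conclusion

We studied adjustable decisions on the positive-valued uncertainty set of [15]. For demands and the $\ell_1$ norm, the deviations that define the set are optimal basis functions in the worst case over all levels. They achieve $e/(e-1)$, which neither subexponentially many functions nor, unless P = NP, any polynomial-time algorithm can improve. For other $\ell_p$ norms and for supplies, no constant factor is possible, and we quantified what additional basis functions gain.

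Two cases remain open. Our results do not cover non-diagonal matrices $A$. Also, for $d\ge2$ we have shown that the values $\rho_d^\pm$ are approached only in two-stage problems, and the exact multistage values may be larger.
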